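# Total Order up to $f$ Ties: Byzantine Replication Without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicating a server requires ordering its updates, which no deterministic algorithm can do in an asynchronous network with faults. Byzantine machine learning avoids this obstacle by letting the replicas of the parameter server drift, with an analysis tailored to one optimizer. We determine how much order is lost without consensus, for an arbitrary server.

We give a deterministic asynchronous algorithm, *Slide*, for $n>3f$ servers of which $f$ may be Byzantine. It uses no cryptography. Each server maintains a log and certifies all but $f$ of its prefixes as final, however long the log grows. In particular, over an infinite execution, every correct server learns the exact final position of all but $2f$ updates. With at most $B$ pending updates, the latency is $O(\log(nB))$. Leaving only $f-1$ prefixes uncertified is impossible, even with crash faults.

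We then determine which servers can be replicated approximately. Let $\gamma$ be the largest effect on the model of swapping two adjacent updates. For every server, the best achievable distance between the replicas and a single sequential execution lies between $\gamma/2$ and $f(f+1)\gamma/4$. The worst case is $\Theta(f^2\gamma)$ for the whole trajectory and $\Theta(f^{3/2}\gamma)$ for a final Euclidean model. For sequential SGD with a small step $\eta$, the optimal final error is of order $f^{3/2}\eta^2$ on convex losses. On non-convex losses it does not vanish with $\eta$.

## 1 Introduction

**Replication needs order.** A service survives the corruption of its server if several replicas apply the same updates in the same order. Agreeing on that order amounts to consensus [5], which has no deterministic asynchronous solution if even one machine may crash [4]. Replicated systems therefore rely on timing assumptions or random coins, or they weaken their consistency.

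**Learning without order.** El-Mhamdi, Guerraoui, Guirguis, Hoang and Rouault [1] argued that a parameter server does not need a total order. Their algorithm ByzSGD lets the replicas diverge and periodically pulls them together with a median. Their bound on the expected drift grows with the dimension. It also grows with the inverse probability of the least likely delivery pattern, which they assume to be positive. Later work removed that assumption for particular training algorithms [2, 3].

The general question behind their argument remains. How close can replicas stay to *one trusted server*, running an arbitrary program, when consensus is unavailable?

**Contributions.** We answer this question for the order of the updates and for the resulting models.

*All but $f$ prefixes of the order can be agreed on (Theorem 1).* Suppose a server knows that the log is
$$a_1,\ a_2,\ \{a_3,a_4\},\ a_5,\ a_6,\ \dots$$
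where only the order of $a_3$ and $a_4$ is open. This log has one *tie*. One might expect ties to accumulate, since the adversary can attack each new pair of concurrent updates. Slide keeps at most $f$ ties in the entire log at all times, and each server knows where its ties are. The bound is optimal, and depends neither on $n$, nor on the load, nor on the length of the execution.

*One parameter governs approximate replication (Theorems 2 and 3).* A server can be replicated with bounded error if and only if its sensitivity $\gamma$ to an adjacent swap is finite. For $f=1$, the optimal error is exactly $\gamma/2$ for every server. For general $f$ we determine the worst case up to constant factors.

*Convexity matters for SGD (Corollary 2).* Replicas can follow a sequential run of convex SGD forever with an error of second order in the step size. Following a non-convex run to within a constant can be as hard as consensus.

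Section 2 defines the problems. Section 3 presents Slide and Section 4 proves it correct. Section 5 uses it to replicate arbitrary servers, and Section 6 proves the lower bounds. Section 7 treats SGD. Section 8 discusses related work and open questions.

## 2 Background and Model

### 2.1 System Model

**Computation and communication.** There are $n>3f$ servers, numbered from $0$, with $f\ge1$. We write $k=f+1$. Channels are reliable, authenticated and asynchronous. All algorithms are deterministic. Time is measured in units of the longest message delay between correct servers.

Workers produce *updates*, which are distinct finite strings. Receiving an update is an input event at a server. An update received by one correct server is received by all correct servers within constant time. Workers obtain this guarantee, even if they are Byzantine, by using reliable broadcast.

**Adversary capabilities.** The adversary controls up to $f$ servers, sees all states and messages, schedules all deliveries, and is computationally unbounded.

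### 2.2 Ordering with Ties

A *prefix set* of a sequence is the set of its first $c$ entries, for some $c\ge0$.

**Definition 1.** In each epoch $e=1,2,\dots$, every correct server outputs a *log*, a finite sequence of distinct updates that it has received. It *certifies* some prefix sets of this log, including the empty one. A length whose prefix set is not certified is a *tie*. The algorithm *orders with $g$ ties* if the following hold.

- **Safety.** A set certified by a correct server in epoch $e$ is a prefix set of every log that any correct server outputs in any epoch $e'\ge e$.
- **Density.** Every log has at most $g$ ties.
- **Liveness.** For every update received by a correct server, each correct server eventually certifies a set containing it.

Ordering with no ties is total order broadcast.

The differences between consecutive certified sets of a log are its *blocks*. With at most $f$ ties, their sizes satisfy $\sum_i(m_i-1)\le f$. Hence $m_i\le f+1$, and
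$$\sum_i\binom{m_i}{2}\le\frac{f(f+1)}2,\qquad \sum_i m_i(m_i-1)^2\le f^2(f+1).\tag{1}$$

### 2.3 Approximate Replication

A *machine* $M$ maps finite sequences of distinct updates to a normed space. The value $M(\sigma)$ is the model that a trusted server holds after processing $\sigma$. That server's internal state and program are arbitrary. The *swap sensitivity* of $M$ is
$$\gamma=\sup\ \|M(u\,a\,b\,v)-M(u\,b\,a\,v)\|,$$
over updates $a,b$ and sequences $u,v$.

In a replicated implementation, each correct server must eventually *acknowledge* every update it receives. We say that $a$ precedes $b$ *in real time* if a correct server acknowledges $a$ before any correct server receives $b$.

**Definition 2 (Tracking).** Servers repeatedly output pairs $(C,y)$, where $y$ is a model and $C$ is a set of updates they have received and thereby acknowledge. The algorithm *tracks $M$ within $\varepsilon$* if every execution has a sequence $\pi$ with the following property. For every pair output by a correct server, $C$ is a prefix set of $\pi$ and $\|y-M(\pi|_C)\|\le\varepsilon$.

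**Definition 3 (Finishing).** At most $T$ updates arrive, and $T$ is known. If all $T$ arrive, each correct server outputs one model. The algorithm *finishes within $\varepsilon$* if these models are all within $\varepsilon$ of $M(\pi)$, for one order $\pi$ of the $T$ updates that respects real time.

Let $\varepsilon_{\rm track}(M)$ be the infimum of the achievable tracking errors. Let $\varepsilon_{\rm fin}(M)$ be the infimum of the finishing errors achievable for every $T$. The sequence in Definition 2 automatically respects real time, so $\varepsilon_{\rm fin}\le\varepsilon_{\rm track}$.

### 2.4 Classical Results

**Reliable broadcast [6].** For $n>3f$, there is a broadcast in which all correct servers deliver the message of a correct sender. Whoever the sender is, if one correct server delivers a message, then all deliver that message and no other. Both guarantees take constant time.

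**Approximate agreement [7].** For $n>3f$ and $\beta>0$, correct servers with real inputs can output values that differ by at most $\beta$ and lie in the range of the correct inputs.

**Set agreement [8, 9, 10].** If $f$ servers may crash, no algorithm lets servers with inputs in $\{1,\dots,f+1\}$ decide at most $f$ distinct values, each the input of some server. The case $f=1$ is the impossibility of consensus [4].

**Efron–Stein inequality [25, Theorem 3.1].** Let $Z$ be a square-integrable Euclidean-valued function of independent variables $U_a$. Then $\mathbb E\|Z-\mathbb EZ\|^2\le\sum_a\mathbb E\operatorname{Var}_a Z$, where $\operatorname{Var}_a$ is the variance over $U_a$ alone, summed over coordinates.

## 3 Slide: Ordering Without Consensus

In each epoch, $f+1$ servers propose complete logs, and the servers approximately agree on a weight for each proposal. As the weight of a proposal grows, its entries slide into place *one at a time*. One proposal always has full weight. So at most $f$ entries are caught in motion, and we will show that they cause at most $f$ ties. Old ties go through the same merge as new updates, which prevents accumulation.

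We use the following parameters, where $B\ge1$ is arbitrary.

| Symbol | Value | Role |
|---|---|---|
| $L$ | $k(nB+f)+f$ | entries added per epoch |
| $N_e$ | $eL$ | entries after epoch $e$ |
| $K$ | $L+2f$ | bound on the number of open positions |
| $R$ | least integer with $2^R>2fkK(2K+1)$ | contraction rounds |
| $\delta$ | $2^{-R}$ | precision of the weights |
| $r_e$ | $e(R+5)$ | last round of epoch $e$ |

### 3.1 The Communication Graph

The servers build a round-based graph, as in [17, 18]. In each round $r\ge0$, a correct server reliably broadcasts one *vertex*.

An update is *pending* at a server that has received it but has not yet certified a set containing it. The *payload* of a vertex holds the server's $B$ smallest pending updates in length-lexicographic order, or all of them if there are fewer. For $r\ge1$, the vertex also names at least $n-f$ *parents* in round $r-1$.

A server *accepts* a delivered vertex of this format once it has accepted the parents and received the updates in the payload. As soon as it has accepted $n-f$ vertices of round $r$, it issues its vertex of round $r+1$ with these as parents.

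Let $V_r$ be the set of round-$r$ vertices ever accepted by a correct server. By reliable broadcast, $V_r$ contains at most one vertex per author. A vertex accepted by one correct server is accepted by all within constant time, and so each round takes constant time.

No other messages are sent. Everything below is a function of a vertex and its ancestors, evaluated by whoever reads the graph. A Byzantine author can choose its parents and payload, but cannot falsify these functions.

### 3.2 Proposals and Weights

Each $v\in V_{r_e}$ is assigned a sequence $\sigma(v)$ of $N_e$ distinct entries, which are updates or *blanks*, together with a set of certified lengths. For $e=0$, the sequence is empty and length $0$ is certified. Now fix $e\ge1$ and write $N=N_e$.

**Proposals.** If server $p\in\{0,\dots,f\}$ has a vertex in $V_{r_{e-1}+2}$, this vertex defines a *proposal* $\sigma_p$. Its *base* $u$ is one of its ancestors in $V_{r_{e-1}}$: the vertex of server $e\bmod n$ if possible, and otherwise the one with the smallest author. The proposal consists of three parts:

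1. the sequence $\sigma(u)$;
2. the updates in the payloads of the vertex's parents that are not in $\sigma(u)$, in a fixed order (at most $nB$ of them);
3. fresh blanks, named by $e$, $p$ and a counter, up to total length $N$.

Position $j$ of $\sigma_p$ is *closed* if $u$ certifies both lengths $j-1$ and $j$, and *open* otherwise. If entry $a$ occupies the $h$-th open position, set $h_p(a)=h$. If its position is closed, set $h_p(a)=1$.

**Weights.** For $v\in V_{r_{e-1}+5}$, let $x_p(v)=1$ if the proposing vertex of $p$ is an ancestor of $v$, and $x_p(v)=0$ otherwise. In each of the next $R$ rounds, $x_p(v)$ is the midpoint of the smallest and largest values of $x_p$ among the parents of $v$.

### 3.3 The Sliding Merge

Write $[z]=\min(1,\max(0,z))$. If $a$ has position $j$ in $\sigma_p$, then the *bid* of $p$ for $a$ at weight $x_p$ is
$$b_p(a,x_p)=kj+p+kK\,\big[\,2h_p(a)-(2K+1)x_p\,\big].$$
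The bracket is the *delay factor*. The bid is *undelayed* if this factor is $0$, and *fully delayed* if it is $1$. For $x\in\mathbb R^k$, the *timestamp* of $a$ is
$$t(a,x)=\min\Big\{k(N+1),\ \min_{p:\,a\in\sigma_p}b_p(a,x_p)\Big\}.\tag{2}$$
We call $k(N+1)$ the *cap*, and add one artificial entry whose timestamp always equals the cap. Timestamps are nonincreasing in each weight.

> **Algorithm 1: the merge at $v\in V_{r_e}$,** using the proposals among the ancestors of $v$.
>
> 1. Sort the entries by $t(a,x(v))$, breaking equalities by name. Let $\sigma(v)$ consist of the first $N$.
> 2. Set $t^-(a)=t(a,x(v)+\delta\mathbf 1)$ and $t^+(a)=t(a,x(v)-\delta\mathbf 1)$.
> 3. Certify length $c\in\{0,\dots,N\}$ if $t^+(a)<t^-(b)$ for every $a$ among the first $c$ entries and every $b$ not among them.

In epoch $e$, a server takes the first vertex $v\in V_{r_e}$ that it accepts. It outputs $\sigma(v)$ and the certified prefix sets, with all blanks deleted.

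## 4 Correctness of Slide

**Theorem 1 (Total order up to $f$ ties).** *For $n>3f$, Slide orders with $f$ ties. If no correct server ever has more than $B$ pending updates, then all correct servers certify each update within $O(\log(nB))$ time of its reception by a correct server. No algorithm orders with $f-1$ ties, even if faulty servers only crash.*

The last statement is proved in Section 6. For the rest, we prove by induction on $e$ that for all $v,v'\in V_{r_e}$:

- **(I1)** at most $f$ lengths are uncertified at $v$;
- **(I2)** every set certified at $v$ is a prefix set of $\sigma(v')$.

Both hold for $e=0$. Assume them for $e-1$. Then a proposal has at most $L+2f=K$ open positions, so $1\le h_p(a)\le K$. Moreover, every set certified in $V_{r_{e-1}}$ is a prefix set of every proposal.

### 4.1 Contraction of the Weights

**Lemma 1 (Weights).** *For all $v,v'\in V_{r_e}$ and all $p$, we have $|x_p(v)-x_p(v')|\le\delta$. If $x_p(v)>0$, then the proposing vertex of $p$ is an ancestor of $v$. There is a proposer $p^*$ with $x_{p^*}(v)=1$ for all $v\in V_{r_e}$.*

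*Proof.* Two vertices of one round share a parent. Suppose the previous round's values lie in $[\alpha,\beta]$ and the shared parent has value $z$. Then both midpoints lie in $[(\alpha+z)/2,(z+\beta)/2]$. So the range halves in each round, which gives the first claim. A positive midpoint requires a parent with a positive value, which gives the second.

Let $s=r_{e-1}+2$ and $m=|V_{s+1}|\le n$. Each vertex of $V_{s+2}$ omits at most $m-n+f$ vertices of $V_{s+1}$ from its parents. By averaging, some $w\in V_{s+1}$ is omitted by at most $n(m-n+f)/m\le f$ of them. Every vertex of $V_{s+3}$ has more than $f$ parents, so it has $w$ as an ancestor.

One of the at least $n-f$ parents of $w$ has an author $p^*\in\{0,\dots,f\}$. Thus $x_{p^*}=1$ throughout $V_{s+3}$, and midpoints preserve this. ∎

Fix $v\in V_{r_e}$ and let $Q=\{x:\|x-x(v)\|_\infty\le\delta\}$. This box contains every $x(v')$ with $v'\in V_{r_e}$. Since $(2K+1)\delta\le1$, all bids of $p^*$ are undelayed on $Q$. In particular, at least $N$ entries have timestamp at most $kN+f$, which is one less than the cap.

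**Lemma 2 (Unseen proposals are irrelevant).** *For $x\in Q$, deleting fully delayed bids from (2) changes no timestamp. Consequently, Algorithm 1 gives the same result at $v$ as if it used all proposals of the epoch.*

*Proof.* Let $a$ have position $j$ in $\sigma_p$. A fully delayed bid of $p$ for $a$ is at least $k(j+K)$.

If $j+f\le N_{e-1}$, the base of $\sigma_p$ certifies one of the lengths $j,\dots,j+f$. So $a$ has position at most $j+f$ in $\sigma_{p^*}$. The undelayed bid of $p^*$ is then at most $k(j+f)+f<k(j+K)$. If instead $j+f>N_{e-1}$, then $j+K\ge N+1$, and the delayed bid is at least the cap. This proves the first claim.

A proposal that $v$ does not see has $x_p(v)=0$, so all its bids are fully delayed on $Q$. Entries that appear only in such proposals stay at the cap, like the artificial entry. They affect neither $\sigma(v)$ nor the certificates. ∎

From now on, $t$ is defined using all proposals of the epoch.

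### 4.2 Safety and Density

**Lemma 3 (Safety of the merge).** *Property (I2) holds in epoch $e$. Every common prefix set of all proposals is certified at $v$.*

*Proof.* Since $x(v')\in Q$, monotonicity gives $t^-(a)\le t(a,x(v'))\le t^+(a)$ for all $a$. So a set certified at $v$ also comes strictly first in the sorting at $v'$.

Let $C$ be a common prefix set of size $c$. Throughout $Q$, the entries of $C$ have timestamp at most $kc+f$, by the bids of $p^*$. Any other entry has position at least $c+1$ in every proposal containing it, so its timestamp is at least $k(c+1)>kc+f$. Hence $C$ is certified. ∎

**Lemma 4 (At most $f$ ties).** *Property (I1) holds in epoch $e$.*

*Proof.* We divide the entries into three classes.

An entry is *settled* if it has a closed position $j$ in some proposal. That proposal's prefix sets of sizes $j-1$ and $j$ are common to all proposals. By Lemma 3, the entry has position $j$ in $\sigma(v)$, and $v$ certifies both $j-1$ and $j$.

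An unsettled entry is *moving* if one of its delay factors takes a value in $(0,1)$ somewhere on $Q$. On $Q$, the quantity $(2K+1)x_p$ ranges over an interval of length less than $1$. It therefore meets at most one of the intervals $(2h-1,2h)$. An unsettled entry of $\sigma_p$ has an open position, so it is determined by $h_p$. Thus each proposer accounts for at most one moving entry, and $p^*$ accounts for none. There are at most $f$ moving entries. For each of them, the interval $I(a)=[t^-(a),t^+(a)]$ has length at most
$$2\delta kK(2K+1)<1/f.$$

All other entries are *fixed*. By continuity, each of their delay factors is constantly $0$ or constantly $1$ on $Q$, so $I(a)$ is a point. By Lemma 2, this point is the cap or an undelayed bid $kj+p$. Such a bid determines $j$ and $p$, and hence the entry. So fixed entries below the cap lie at distinct integers.

Let $U$ be the union of the intervals $I(a)$ over unsettled entries. Its total length is less than $1$, so every connected component of $U$ has length less than $1$.

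List all entries $a_1,a_2,\dots$ as sorted at $v$, and let $c\le N$ be uncertified. Then $t^+(a_i)\ge t^-(a_j)$ for some $i\le c<j$. None of $a_i,a_c,a_{c+1},a_j$ is settled, since that would give a certified length separating $a_i$ from $a_j$. The union $I(a_i)\cup I(a_j)$ covers all values between the timestamps of $a_i$ and $a_j$. Hence $a_c$ and $a_{c+1}$ lie in the same component of $U$.

The timestamp of $a_c$ is at least $1$ below the cap, so this component avoids the cap. It therefore contains at most one fixed entry. If it contains $m$ moving entries, it contains at most $m$ pairs $(a_c,a_{c+1})$. Summing over components leaves at most $f$ uncertified lengths. ∎

### 4.3 Liveness

**Lemma 5 (Inclusion).** *Suppose an update $a$ is in the payload of every correct server's vertex of round $r_{e-1}+1$. Then every $v\in V_{r_e}$ certifies a set containing $a$.*

*Proof.* The vertex of $p^*$ has a parent with a correct author. So $a$ has position at most $J=N_{e-1}+nB$ in $\sigma_{p^*}$, and its timestamp is at most $kJ+f$. Every entry sorted no later than $a$ therefore has position at most $J$ in some proposal.

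The proposals share a prefix set of some size $c\in[N_{e-1}-f,N_{e-1}]$. Hence the position of $a$ in $\sigma(v)$ is at most
$$c+k(J-c)\le N_{e-1}+k(nB+f)=N-f.$$
By Lemma 4, one of the lengths $N-f,\dots,N$ is certified. ∎

*Proof of the upper bound in Theorem 1.* Lemmas 3 and 4 complete the induction. By (I2) and Lemma 3, a set certified at one vertex of an epoch is a prefix set at every vertex of that epoch, and is certified at every vertex of every later epoch. Deleting blanks preserves this, which gives safety.

Distinct prefixes of the output log come from distinct prefixes of $\sigma(v)$. So deleting blanks cannot increase the number of ties, which gives density.

Suppose some update received by a correct server is never certified, and take the smallest one. Only finitely many updates are smaller. It is therefore eventually in every correct payload, contradicting Lemma 5. This gives liveness.

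Under the load bound, after constant time an update is in every new correct payload until it is certified. Lemma 5 then applies within two epochs, which take $O(R)=O(\log(nB))$ time. ∎

**Corollary 1 (What the servers know).** *Every execution of Slide has a sequence $\pi$ of all updates received by correct servers, of which every certified set is a prefix set.*

1. *Each correct server learns the position in $\pi$ of all but at most $2f$ updates.*
2. *Suppose each server executes updates irrevocably, in log order, as they become certified. Then the positions at which two correct servers execute an update differ by at most $f$.*

*Proof.* Any two certified sets are prefix sets of one later log, so the certified sets form a chain. Let $\pi$ be any sequence refining this chain.

By density and liveness, there are at most $f$ lengths of $\pi$ that a given server never certifies. Certifying lengths $j-1$ and $j$ identifies the update at position $j$. This proves the first claim.

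A server executes an update at its position in the log where that server first certifies it. Of two servers, take the one that does so in the earlier epoch. By safety, both positions lie in one block of its log, and this block has size at most $f+1$. ∎

**Complexity.** Each round uses $n$ reliable broadcasts, each carrying at most $B$ updates, a round number and an $n$-bit list of parents. Local computation in epoch $e$ is polynomial in $n$, $B$, $e$ and the size of the updates.

**Removing ties with synchrony.** Suppose the round-$r_{e-1}$ vertex of server $e\bmod n$ is a parent of $f+1$ vertices, as happens when that server is correct and timely. Every proposing vertex has one of these as a parent, so all proposals have the same base. By Lemma 3, every length up to $N_{e-1}$ is then certified. One such event removes all earlier ties.

## 5 Replicating an Arbitrary Server

**Theorem 2 (The whole trajectory).** *Every machine satisfies*
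$$\frac{\gamma}{2}\ \le\ \varepsilon_{\rm fin}(M)\ \le\ \varepsilon_{\rm track}(M)\ \le\ \frac{f(f+1)}4\,\gamma .$$
*Some real-valued machine with $0<\gamma<\infty$ has $\varepsilon_{\rm track}(M)\ge\frac14\lfloor(f+1)^2/4\rfloor\,\gamma$.*

**Theorem 3 (The final model).** *Every machine with values in a Euclidean space satisfies*
$$\varepsilon_{\rm fin}(M)\le\tfrac12 f\sqrt{f+1}\;\gamma .$$
*Some such machine with $0<\gamma<\infty$ has $\varepsilon_{\rm fin}(M)\ge\sqrt{f(f+1)(f+2)/24}\;\gamma$.*

We prove the upper bounds here, and may assume $\gamma<\infty$. The servers run Slide and acknowledge the updates they certify. Two orders of the same set that disagree on $q$ pairs are $q$ adjacent swaps apart, so their models differ by at most $q\gamma$.

### 5.1 Tracking

In each epoch, let $C$ be a server's largest certified set and $\sigma$ its log restricted to $C$. Let $\sigma'$ be $\sigma$ with each block reversed. The server outputs $C$ and
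$$y=\tfrac12\big(M(\sigma)+M(\sigma')\big).$$

Take $\pi$ from Corollary 1. Pairs from different blocks are ordered alike in $\pi$, $\sigma$ and $\sigma'$. A pair inside a block disagrees with $\pi$ in exactly one of $\sigma$ and $\sigma'$. By (1), $\|y-M(\pi|_C)\|\le f(f+1)\gamma/4$. ∎

### 5.2 Finishing

Let $X$ be the set of all $T$ updates, and let $e_0$ be the first epoch in which some correct server certifies $X$. Let $\mathcal C$ be the chain of common prefix sets of all logs of correct servers from epoch $e_0$ on. It contains every set certified up to epoch $e_0$. So it misses at most $f$ sizes, and its blocks satisfy (1).

Every order refining $\mathcal C$ respects real time. Indeed, suppose a set containing $a$ is certified before any correct server receives $b$. The corresponding log lacks $b$, so its epoch is earlier than $e_0$. The set therefore belongs to $\mathcal C$ and separates $a$ from $b$.

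When server $i$ first certifies $X$, it runs approximate agreement with precision $\beta$ on the position of each update in its log. The result $\tau_i(a)$ lies in the interval of positions occupied by the block of $a$ in $\mathcal C$.

Let the $U_a$ be independent and uniform on $(0,1)$, and let $\Pi_i$ order $X$ by $\tau_i(a)+U_a$. This order refines $\mathcal C$. The server outputs
$$y_i=\mathbb E\,M(\Pi_i).$$
This is a finite sum, computed deterministically.

Suppose the block of $a$ has size $m$, and fix all variables except $U_a$. Then $M(\Pi_i)$ is a $\gamma$-Lipschitz function of the position of $a$, which ranges over at most $m$ consecutive values. Hence $\operatorname{Var}_aM(\Pi_i)\le\gamma^2(m-1)^2/4$. The Efron–Stein inequality and (1) give
$$\mathbb E\|M(\Pi_i)-y_i\|^2\le\gamma^2f^2(f+1)/4 .$$
So for a fixed correct server $i$, some $\pi$ refining $\mathcal C$ satisfies $\|M(\pi)-y_i\|\le\frac12f\sqrt{f+1}\,\gamma$.

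For any other correct server $j$, the laws of $\Pi_i$ and $\Pi_j$ are within $T\beta$ in total variation. By (1), $\|y_i-y_j\|\le T\beta\gamma f(f+1)/2$. Since $\beta$ is arbitrary, the bound follows. ∎

## 6 Optimality

In this section faulty servers only crash, and the servers themselves supply the updates. A server *feeds* an update by handing it to its own copy of the algorithm and forwarding it to all servers, which do the same on first receipt. It feeds a *list* by feeding each item once it has acknowledged all earlier items. If $a$ comes before $b$ in every server's list, then in a crash-free execution $a$ precedes $b$ in real time.

Each reduction below terminates by the liveness of the given algorithm. Agreement and validity need only be checked in crash-free executions. Indeed, a violation occurs in a finite prefix, and every finite prefix extends to a crash-free execution.

### 6.1 Ties and Single Swaps

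*Proof of the lower bound in Theorem 1.* Suppose an algorithm orders with $f-1$ ties. Each server feeds its input as an update and waits for a log with a nonempty certified set. It decides any element of the smallest such set. These sets have size at most $f$ and are nested, so at most $f$ values are decided. This solves set agreement, a contradiction. ∎

*Proof that $\varepsilon_{\rm fin}\ge\gamma/2$.* Suppose an algorithm finishes within $\varepsilon$ for $T=|uabv|$, where $2\varepsilon<\|M(uabv)-M(ubav)\|$. A server with input $0$ feeds the list $uabv$, and a server with input $1$ feeds $ubav$.

Real time forces $\pi$ to be one of these two orders. If all inputs are equal, it forces $\pi$ to be the common list. Every server identifies $\pi$ from its output, which solves consensus. ∎

### 6.2 No Common Correlation

The dependence on $f$ comes from a stronger obstruction: the servers cannot even all be positively correlated with one order.

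Fix updates $a_1,\dots,a_k$. For an order $\pi$ of them, let $\rho_\pi\in\mathbb R^k$ have as its $j$-th coordinate the position of $a_j$ minus $(k+1)/2$. Then
$$\|\rho_\pi\|_2^2=\frac{k(k^2-1)}{12},\qquad\|\rho_\pi\|_1=\Big\lfloor\frac{k^2}4\Big\rfloor .$$
The coordinates of $\rho=\rho_\pi$ sum to zero, so every $w\in\mathbb R^k$ satisfies
$$k\langle w,\rho\rangle=\sum_{j<l}(w_j-w_l)(\rho_j-\rho_l).\tag{3}$$

**Lemma 6 (No common correlation).** *Let $g>0$. No algorithm tolerating $f$ crashes has both of the following properties.*

1. *Every correct server acknowledges every update it receives.*
2. *If all of $a_1,\dots,a_k$ arrive, every correct server outputs some $y\in[-1,1]^k$, and one order $\pi$ respecting real time satisfies $\langle y,\rho_\pi\rangle\ge g$ for all these outputs.*

*Proof.* We use such an algorithm to solve set agreement on $\{1,\dots,k\}$. Put $\kappa=\min(g,1/k)/k$ and fix $0<\beta<\kappa/(2k^2)$.

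With crash faults, servers can *contract* bounded vectors. In each round, every server replaces its vector by the average of the first $n-f$ vectors it receives. The $\ell_\infty$ diameter shrinks by a factor of at most $f/(n-f)<1/2$. After a fixed number of rounds, the results lie in the convex hull of the initial vectors and differ by at most $\beta$ in each coordinate.

A server with input $j$ proceeds as follows.

1. It contracts, starting from the $j$-th unit vector, and obtains $w$.
2. It feeds $a_1,\dots,a_k$ in order of decreasing coordinate of $w$, and obtains $y$.
3. It sets $\mu=\min_lw_l$ and $z=w-\mu y$.
4. It contracts, starting from $z$, and decides the index of a largest coordinate of the result $z'$.

*Validity.* If every index is an input, there is nothing to prove. Otherwise $\mu=0$ at every server. Then $z'$ is a convex combination of the unit vectors of the inputs, so its largest coordinate belongs to an input.

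*Agreement.* Let $\rho=\rho_\pi$, fix a server, and put $D=\max_lw_l-\mu$. If $w_j>w_l+2\beta$, then every server lists $a_j$ before $a_l$, so $\rho_j\le\rho_l-1$. If $|w_j-w_l|\le2\beta$, the corresponding term of (3) is at most $2\beta(k-1)$. Every term is therefore at most $-|w_j-w_l|+2\beta k$. Summing gives $\langle w,\rho\rangle\le-D/k+\beta k^2$. Since $D+\mu\ge1/k$,
$$\langle z,\rho\rangle\le-D/k-\mu g+\beta k^2\le-\kappa+\beta k^2 .$$
This holds at every server, so by convexity it holds for every $z'$.

Suppose all $k$ indices are decided. Then every coordinate of any one result $z'$ is within $2\beta$ of its maximum. Hence $\langle z',\rho\rangle\ge-2\beta\|\rho\|_1\ge-\beta k^2$, contradicting the choice of $\beta$. So at most $f$ values are decided, which is impossible. ∎

By scaling, Lemma 6 applies to outputs in any fixed bounded set.

*Proof of the lower bound in Theorem 3.* Define $P(\sigma)\in\mathbb R^k$ as follows. Its $j$-th coordinate is $0$ if $a_j$ is absent from $\sigma$. Otherwise it is the rank of $a_j$ among those of $a_1,\dots,a_k$ that occur in $\sigma$, minus $(k+1)/2$. This machine has $\gamma=\sqrt2$, and $P(\pi)=\rho_\pi$.

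If $\|y-\rho_\pi\|_2\le\varepsilon$, then $\langle y,\rho_\pi\rangle\ge\|\rho_\pi\|_2(\|\rho_\pi\|_2-\varepsilon)$. Lemma 6 forces
$$\varepsilon\ge\|\rho_\pi\|_2=\gamma\sqrt{f(f+1)(f+2)/24}.\qquad∎$$

*Proof of the quadratic lower bound in Theorem 2.* Enumerate $\{-1,1\}^k$ as $s_0,\dots,s_{2^k-1}$, and add $2^k-1$ updates called *ticks*. Let $M(\sigma)=\langle s_c,P(\sigma)\rangle$, where $c$ is the number of ticks in $\sigma$. Swaps involving a tick have no effect, so $\gamma=2$.

Suppose an algorithm tracks $M$ within $\varepsilon$. Let $C_c$ consist of $a_1,\dots,a_k$ and the first $c$ ticks. For $c=0,1,\dots$ in turn, each server waits for a pair $(C_c,y_c)$, output by itself or forwarded by another server. It forwards this pair to all, and then hands the next tick, if any, to its own copy of the algorithm.

If all the $a_j$ arrive, no wait lasts forever. At the first wait that did, no correct server could advance, since it would forward its pair. The correct servers would then receive exactly $C_c$, and would eventually output a pair for it.

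Each server thus learns every $\langle s_c,\rho_\pi\rangle$ to within $\varepsilon$, for a common $\pi$. It outputs the vector $s_c$ with the largest $y_c$. This vector satisfies $\langle s_c,\rho_\pi\rangle\ge\|\rho_\pi\|_1-2\varepsilon$. Lemma 6 forces $\varepsilon\ge\frac12\lfloor k^2/4\rfloor=\frac14\lfloor k^2/4\rfloor\gamma$. ∎

## 7 Application to the Parameter Server

Consider a trusted server running sequential SGD on $\mathbb R^d$ from $\theta=0$. Each update $a$ names a mini-batch loss $\ell_a$, and the server applies $S_a(\theta)=\theta-\eta\nabla\ell_a(\theta)$.

**Corollary 2 (Replicating SGD).**

1. *If the losses are convex, $\lambda$-smooth and $G$-Lipschitz, and $\eta\le2/\lambda$, then*
$$\varepsilon_{\rm track}\le\tfrac12f(f+1)\,\eta^2\lambda G,\qquad\varepsilon_{\rm fin}\le f\sqrt{f+1}\;\eta^2\lambda G .$$
2. *If $\eta\lambda\le1/(f+1)$ and $d\ge f+2$, some such losses have $\varepsilon_{\rm fin}\ge f^{3/2}\eta^2\lambda G/31$.*
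3. *For every $\eta\in(0,1]$, some non-convex, $1$-smooth and $1$-Lipschitz losses on $\mathbb R$ have $\varepsilon_{\rm fin}\ge3$.*

*Proof.* (1) We have
$$S_bS_a\theta-S_aS_b\theta=\eta\big(\nabla\ell_b(\theta)-\nabla\ell_b(S_a\theta)\big)+\eta\big(\nabla\ell_a(S_b\theta)-\nabla\ell_a(\theta)\big).$$
This has norm at most $2\eta^2\lambda G$. A gradient step on a convex $\lambda$-smooth loss with $\eta\le2/\lambda$ is nonexpansive [24], so later steps do not enlarge the difference. Hence $\gamma\le2\eta^2\lambda G$, and Theorems 2 and 3 apply.

(2) Write $\theta=(c,x_1,\dots,x_k)$. Let $\ell_j(\theta)=-c+H(x_j-c)$, where $H'(z)=\max(-1,\min(1,z))$. These losses are convex, with $\lambda=2$ and $G=\sqrt5$. Rescaling the losses and their argument reduces the general claim to these values, so we have $\eta\le1/(2k)$.

In any order, $c=1-(1-\eta)^r$ after $r$ steps. If $a_j$ comes at position $r$, then finally $x_j=\eta\big(1-(1-\eta)^{r-1}\big)$. This value increases by at least $\eta^2/2$ from each position to the next. By (3), $\langle x,\rho_\pi\rangle\ge\frac12\eta^2\|\rho_\pi\|_2^2$. Applying Lemma 6 to the $x$-part of the outputs gives
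$$\varepsilon_{\rm fin}\ge\tfrac12\eta^2\|\rho_\pi\|_2=\eta^2\lambda G\sqrt{f(f+1)(f+2)/960}.$$

(3) Take $\ell_a=-\sin\theta$ and $\ell_b=-\cos\theta$. The orders $ab$ and $ba$ lead to $\eta-\eta\sin\eta$ and $\eta$, respectively. Let $m$ be the midpoint of these values, and give all further updates the loss $\cos(\theta-m)$. The two runs converge monotonically to the minima on either side of $m$, which are more than $6$ apart. So $\gamma\ge6$, and Theorem 2 applies. ∎

The third statement concerns reproducing a sequential run. It does not rule out convergence to a stationary point, which is the goal in [1].

If updates carry gradients already computed by the workers, convexity plays no role. Suppose the trusted server takes the first $q$ gradients of each step, of norm at most $G$, and applies an aggregate in their convex hull, such as the minimum-diameter average used in [1]. One swap changes at most one aggregate, so $\gamma\le2\eta G$. The replicas then stay within $f(f+1)\eta G/2$ of a trusted server given the same gradients. This holds in every dimension and under every schedule.

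## 8 Concluding Remarks

**Summary.** Without consensus, a replicated log can be kept within $f$ ties of a total order, and no smaller number is possible. The effect on a replicated server is governed by its sensitivity to one adjacent swap.

**Related work.** The closest result we know is $k$-SCD-broadcast, by Imbs, Mostéfaoui, Perrin and Raynal [12]. From $k$-set agreement and snapshots, it delivers consistently ordered sets of at most $k$ messages under crash faults, one set per round. With $k=f+1$, it bounds the size of each block. It does not bound the number of unordered blocks, which may grow linearly with the log. Slide bounds the ties of the whole history by $f$, tolerates Byzantine faults, and orders $B$ updates in time logarithmic in $nB$.

Lattice agreement [13, 14] produces a chain of sets with no bound on the gaps between them. Attiya, Kolegain, Labourel and Milani [15] recently solved its one-shot Byzantine version in $O(\log f)$ time for $n>3f$ without signatures. Our certified sets form a long-lived chain that misses at most $f$ sizes. Eventual state machine replication [16] tolerates partitions and provides a growing stable prefix, but does not tell a replica which part is stable. Bounding numerical and order errors between replicas was proposed in [23].

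Slide uses several known ideas. Selecting $f+1$ proposers is Chaudhuri's set agreement algorithm [11]. The principle that one fault should block only one agreement underlies the Borowsky–Gafni simulation [8]. The graph comes from [17, 18], and Lemma 1 combines the common core argument [19] with the midpoint rule [20]. Okun [21] used approximate agreement on ranks for renaming. The bound $\gamma/2$ is a quantitative form of the commutativity arguments in [22]. To our knowledge, the sliding merge, the bound of $f$ ties over an unbounded history, and the exponents $2$ and $3/2$ are new.

**Open questions.** First, can the number of permanent ties be bounded by the number of servers that actually fail, with the same latency?

Second, for the whole trajectory of convex SGD, our bounds leave the dependence on $f$ between $f^{3/2}$ and $f^2$. The constants in Theorems 2 and 3 also remain to be matched.

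Third, the expectation in Section 5.2 may involve $(f+1)!$ orders. We do not know whether polynomially many evaluations of $M$ suffice to finish within $O(f^{3/2}\gamma)$.
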